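# A Converse to the Closure Guarantees for Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhandari and Russo showed that the policy gradient objective is gradient dominated when the policy class is closed under policy improvement and the single period problems of policy iteration are convex. We ask whether these hypotheses force any further structure, and show that they do not. Closure at every state implies two inequalities between the objective and its single period surrogates. Conversely, any regular objective and surrogates satisfying these inequalities are produced exactly by a deterministic Markov decision process, with an effective horizon arbitrarily close to the smallest one possible. In particular, projected gradient descent on any smooth Polyak–Łojasiewicz function with a unique minimizer is policy iteration in some decision process. We deduce that freedom from suboptimal local minima does not pass from the single period problems to the objective. We also prove that, already with four parameters, no randomized algorithm improves on the query complexity of policy iteration by more than a constant factor.

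## 1 Introduction

Policy gradient methods minimize a discounted cost $\ell(\theta)$ over a parameterized class of policies, and $\ell$ is rarely convex. Bhandari and Russo [2] explained why these methods still solve several classical control problems. Their argument has two inputs: the class is closed under policy improvement, and the single period problem defining a policy iteration update is easy. When that problem is strongly convex, $\ell$ satisfies a Polyak–Łojasiewicz (PL) inequality. The constants degrade by a factor $\kappa_\rho/(1-\gamma)$, where $\gamma$ is the discount factor and $\kappa_\rho$ is a concentrability coefficient.

The best known closed classes have much more structure than this. After an explicit change of variables, a finite Markov decision process (MDP) is a linear program and linear quadratic control is a semidefinite program [8]. Closure asks one parameter to solve a separate minimization at each state, so one might expect it always to bring structure of this kind. The following function tests that expectation.

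**Example 1.** On the disc of radius 2, with polar coordinates $(r,\varphi)$ and $\omega=2\pi/\log 2$, let
$$f=r^2\left(\tfrac18+\sin^2(\varphi-\omega\log r)\right).$$
This function has a Lipschitz gradient and satisfies a PL inequality (Section 5). Its valleys wind around the minimizer infinitely often.

Can such a function be the objective of a closed class with quadratic single period problems? More generally, which objectives and single period problems can a closed class have?

### 1.1 Our contribution

Theorem 1 answers the general question, subject to a regularity condition. Closure at every state implies that a policy iteration step shrinks the optimality gap by the factor $1-(1-\gamma)/\kappa_\rho$, both as predicted by the single period objective and in fact. We show that these two inequalities are the only constraints. Any objective and single period objectives satisfying them with a factor $\lambda$ occur in an MDP with $\kappa_\rho=1$, for every $\gamma>\lambda$. The policies are the constant ones, $\pi_\theta(s)=\theta$.

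This has three consequences.

- The gradient dominance theorem of [2] can be reversed, with an arbitrarily small loss in the constants (Corollary 1). In particular, Example 1 does occur.
- The theorem of [2] on stationary points has no analogue for local minima (Corollary 2).
- Closed classes with four parameters and strongly convex quadratic single period problems can require $\Omega(\log(1/\epsilon)/(1-\gamma))$ queries to reach relative accuracy $\epsilon$ (Theorem 2). This matches policy iteration.

Proposition 1 marks a boundary of the converse. If convexity holds at each state, and not only on average over states, then the objective obeys a further constraint, which Example 1 violates.

### 1.2 Scope of this work

Our MDPs are designed to determine what a set of hypotheses implies. They have infinitely many states and actions, and their data are continuous but not smooth. Their costs are bounded, but the bound can be much larger than the range of $\ell$. Greedy actions at individual states need not be unique.

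We do not treat finite action sets, or initial distributions that cover every policy. The lower bound concerns the access model of Section 6, and not algorithms handed a complete description of the MDP.

### 1.3 Related literature

**Closure and gradient dominance.** The forward direction, Lemma 1, is essentially contained in [2] and rests on the identity of Kakade and Langford [10]. The closest work on a reverse direction is by Sherman, Koren and Mansour [13]. They give MDPs in which a class is gradient dominated but not closed. That result concerns a fixed MDP, whereas we fix the objective and ask whether some MDP produces it. We know of no earlier characterization of this kind.

**Representation theorems.** Policy iteration has been interpreted as Newton's method [12] and related to the EM algorithm [15]. We go in the opposite direction, in the spirit of converses to Banach's fixed point theorem [6]. An environment can read a memoryless policy by consulting it repeatedly, a device used to encode polynomials in games of imperfect recall [14]. We use that device too. The new difficulty is to preserve closure while prescribing the single period objectives.

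**Lower bounds.** The rate $\gamma^N$ is known to be optimal for restricted families of algorithms on tabular problems whose size grows with $N$ [7, 9]. Gradient descent is optimal among deterministic first-order methods for PL functions in high dimension [17]. Theorem 2 covers randomized algorithms with a fixed number of parameters. Hiding a minimizer at the end of a path is a technique of Aldous [1] and Vavasis [16], developed for smooth functions and randomized algorithms in [5].

## 2 Problem formulation

An *instance* consists of a discounted MDP with bounded costs, an initial distribution $\rho$, and policies $\{\pi_\theta:\theta\in\Theta\}$. The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. We write $J_\theta$ and $Q_\theta$ for the cost-to-go functions of $\pi_\theta$, $J^*$ for the optimal cost-to-go, and $T$ for the Bellman optimality operator. Minima in $T$ are required to be attained only for these cost-to-go functions.

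The occupancy measure $\eta_\theta=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\rho^{\pi_\theta}(s_t\in\cdot)$ satisfies $\eta_\theta\ge(1-\gamma)\rho$. The policy gradient objective and the single period objective are
$$\ell(\theta)=(1-\gamma)\int J_\theta\,d\rho,\qquad \mathcal B(a\mid\theta)=\int Q_\theta(s,\pi_a(s))\,\eta_\theta(ds).$$
The performance difference identity [10] states that
$$\ell(a)-\ell(\theta)=\int\big[Q_\theta(s,\pi_a(s))-J_\theta(s)\big]\,\eta_a(ds).\tag{1}$$

**Closure and concentrability.** The instance is *closed*, with update $\Phi:\Theta\to\Theta$, if for every $\theta$,
$$Q_\theta(s,\pi_{\Phi(\theta)}(s))=TJ_\theta(s)$$
for $\eta_\theta$-almost every $s$. This is Condition 1 of [2]. The instance is *closed at every state* if the equality holds for all $s$. The coefficient $\kappa_\rho$ is the least number such that
$$\|J_\theta-J^*\|_{1,\rho}\le\frac{\kappa_\rho}{1-\gamma}\|J_\theta-TJ_\theta\|_{1,\rho}\qquad\text{for all }\theta.$$

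**Differentiability.** By $C^1$ we mean the restriction of a continuously differentiable function on an open set. The instance is *differentiable* if, for each $\theta$:

- the maps $b\mapsto\mathcal B(b\mid\theta)$ and $b\mapsto\int J_\theta\,d\eta_b$ are $C^1$ near $\theta$, as in Condition 0 of [2];
- $\nabla\ell(\theta)=\nabla_a\mathcal B(a\mid\theta)|_{a=\theta}$.

**Gradient dominance.** A function $f$ is $(c,\mu)$-gradient dominated if, for all $\theta$,
$$\min f\ge f(\theta)+\min_{a\in\Theta}\Big[c\langle\nabla f(\theta),a-\theta\rangle+\frac\mu2\|a-\theta\|^2\Big].$$
The case $\mu>0$ is the constrained PL inequality. Theorem 2 of [2] concerns closed differentiable instances. It says that if every $\mathcal B(\cdot\mid\theta)$ is $(c,\mu)$-gradient dominated, then $\ell$ is $(Kc,K\mu)$-gradient dominated with $K=\kappa_\rho/(1-\gamma)$.

**Definition 1.** The *profile* of an instance is the pair
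$$f(\theta)=\ell(\theta)-(1-\gamma)\int J^*d\rho,\qquad M(a,\theta)=f(\theta)+\mathcal B(a\mid\theta)-\mathcal B(\theta\mid\theta).$$

Thus $f$ is the optimality gap, and $M(\cdot,\theta)$ is the single period objective shifted to agree with $f$ at $\theta$. The profile determines the iterates of exact policy gradient and of weighted policy iteration.

## 3 Motivation from a running maximum

Let $f\ge0$ have minimum zero. Consider an MDP with states $s\ge0$, initial state $0$ and actions $a\in\Theta$. The cost is $(f(a)-s)_+/(1-\gamma)$, and the next state is $\max\{s,f(a)\}/\gamma$. An action sequence then has normalized total cost $\sup_t\gamma^tf(a_t)$. For constant policies, $\ell=f$ and
$$(1-\gamma)Q_\theta(s,a)=\max\{s,f(a),\gamma f(\theta)\}-s.$$
Every action with $f(a)\le\gamma f(\theta)$ is therefore greedy at all states simultaneously. The future plays of $\theta$ put a floor under the cost, and any sufficient improvement reaches that floor.

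This gives closure, but the single period objective is as complicated as $f$. The general construction keeps the floor and changes what a single deviation from a policy can affect.

## 4 General results

### 4.1 Conditions on the profile

The first two conditions refer to a number $\lambda<1$ and to one map $\Phi:\Theta\to\Theta$.

**Condition A (Predicted progress).** For all $\theta$, the point $\Phi(\theta)$ minimizes $M(\cdot,\theta)$, and $M(\Phi(\theta),\theta)\le\lambda f(\theta)$.

**Condition B (Actual progress).** For all $\theta$, $f(\Phi(\theta))\le\lambda f(\theta)$.

**Lemma 1.** *The profile of a closed instance with $0<\kappa_\rho<\infty$ satisfies Condition A with $\lambda=1-(1-\gamma)/\kappa_\rho$. If the instance is closed at every state, Condition B holds too.*

*Proof.* Let $e=J_\theta-TJ_\theta\ge0$. The definition of $\kappa_\rho$ gives $f(\theta)\le\kappa_\rho\int e\,d\rho$. Hence
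$$\int e\,d\eta_a\ge(1-\lambda)f(\theta)\qquad\text{for every }a\in\Theta.\tag{2}$$
By closure, $\Phi(\theta)$ minimizes $M(\cdot,\theta)$, and $f(\theta)-M(\Phi(\theta),\theta)=\int e\,d\eta_\theta$. Under closure at every state, (1) gives $f(\theta)-f(\Phi(\theta))=\int e\,d\eta_{\Phi(\theta)}$. ∎

**Condition R (Regularity).** The function $f$ is $C^1$ and nonconstant, with minimum zero. The function $M$ is continuous, is $C^1$ in its first argument, and satisfies $M(\theta,\theta)=f(\theta)$ and $\nabla_aM(\theta,\theta)=\nabla f(\theta)$. For some $C_0$ and all $a,\theta$,
$$-C_0f(\theta)\le M(a,\theta)\le C_0\big(f(a)+f(\theta)\big).\tag{3}$$

To interpret (3), note that in any MDP
$$-\|J_\theta-J^*\|_\infty\le Q_\theta(s,\pi_a(s))-J_\theta(s)\le\|J_a-J^*\|_\infty+\|J_\theta-J^*\|_\infty.$$
So (3) holds whenever $\|J_\theta-J^*\|_\infty=O(f(\theta))$. This includes all finite state spaces on which $\rho$ is positive.

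### 4.2 Every such profile occurs

**Theorem 1.** *Let $(f,M)$ satisfy Conditions R and A, and let $0<\lambda<\gamma<1$. There is a deterministic MDP with discount factor $\gamma$, action set $\Theta$, states in a Euclidean space, continuous transitions and bounded continuous costs, in which the constant policies $\pi_\theta\equiv\theta$ have the following properties.*

1. *The instance is differentiable, $\ell=f$, and its profile is $(f,M)$.*
2. *It is closed with update $\Phi$, and $\kappa_\rho=1$.*
3. *If Condition B holds, it is closed at every state.*

The horizon in this theorem cannot be shortened. Let $\lambda^*<1$ be the infimum of the $\lambda>0$ for which a regular pair satisfies Conditions A and B. By Lemma 1 and Theorem 1,
$$\inf\frac{\kappa_\rho}{1-\gamma}=\frac1{1-\lambda^*},$$
where the infimum runs over all instances with that profile that are closed at every state.

**Proof of Theorem 1.** We first specify the total cost $F$ of every action sequence, and then spread it over time. Put $\alpha=\sqrt{\lambda\gamma}$ and $\beta=\sqrt{\gamma/\lambda}$, so that
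$$\lambda\beta=\alpha<\gamma<1<\beta.$$
For an integer $n\geq1$, split $M=q+nw$ by setting
$$q(a,\theta)=\max\Big\{\gamma f(\theta),\ \min\{M(a,\theta),\beta f(a),\beta f(\theta)\}\Big\},\qquad w=\frac{M-q}{n}.$$
Then $\gamma f(\theta)\le q(a,\theta)\le\beta f(\theta)$, $q(\theta,\theta)=f(\theta)$ and $w(\theta,\theta)=0$. Throughout the proof, $x$ denotes $f(\theta)$.

**Lemma 2.** *The point $\Phi(\theta)$ minimizes both $q(\cdot,\theta)$ and $w(\cdot,\theta)$, and $q(\Phi(\theta),\theta)=\gamma x$. If $n$ is large enough in terms of $C_0,\lambda,\gamma$, then for all $a,\theta$,*
$$\alpha x\le x+w(a,\theta)\le\max\{\beta x,\alpha f(a)\}.\tag{4}$$

*Proof.* Since $M(\Phi(\theta),\theta)\le\gamma x$, we have $q(\Phi(\theta),\theta)=\gamma x$, its least possible value. Since $q\le\max\{\gamma x,M\}$,
$$nw(a,\theta)\ge\min\{M(a,\theta)-\gamma x,\,0\}\ge M(\Phi(\theta),\theta)-\gamma x=nw(\Phi(\theta),\theta).$$
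By (3), $w\ge-(C_0+\beta)x/n$, which gives the lower bound in (4) for large $n$. Let $m$ denote the right side of (4). Then (3) also gives
$$x+w\le\frac m\beta+\frac{C_0m}{n}\Big(\frac1\alpha+\frac1\beta\Big),$$
which is at most $m$ for large $n$. ∎

Fix such an $n$. Given an action sequence $(a_0,a_1,\dots)$, define $h(b)$ to be
$$q(a_0,b)+\sum_{t=1}^n w(a_t,b)$$
truncated to the interval $[0,\beta f(b)]$. Put $y_j=f(a_{n+4+j})$ for $j\ge0$. The total cost is $F=\max\{F_1,F_2,F_3\}$, where
$$\begin{aligned}
F_1&=\operatorname{median}\{h(a_{n+1}),h(a_{n+2}),h(a_{n+3})\},\\
F_2&=\max_{1\le t\le n}\min\{\alpha f(a_t),\ f(a_0)+w(a_t,a_0)\},\\
F_3&=\alpha\sup_{0\le j<k}\min\{\gamma^jy_j,\ \gamma^{k-1}y_k\}.
\end{aligned}$$

The term $F_1$ reads the continuing policy three times, so one deviation cannot corrupt the reading. The term $F_2$ restores values lost to truncation. The term $F_3$ is the floor of Section 3, altered so that one deviation cannot raise it. Specifically, $F_3=\alpha x$ if all $y_j$ equal $x$, and $F_3\le\alpha x$ if all but one do.

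Write $\theta^t$ for $t$ repetitions of $\theta$.

**Lemma 3 (Single deviations).** *For all $a,\theta$,*
$$F(\theta^t,a,\theta^\infty)=\begin{cases}q(a,\theta)&t=0,\\ x+w(a,\theta)&1\le t\le n,\\ x&t>n.\end{cases}$$

*Proof.* If $t=0$, then $F_1=q(a,\theta)\ge\gamma x$, while $F_2,F_3\le\alpha x$.

If $1\le t\le n$, put $p=x+w(a,\theta)$. Then $F_1=\min\{\beta x,p\}$ and $F_3=\alpha x$. The $t$-th term of $F_2$ is $\min\{\alpha f(a),p\}$, and its other terms equal $\alpha x$. By (4),
$$F=\max\big\{\alpha x,\ \min\{p,\max\{\beta x,\alpha f(a)\}\}\big\}=p.$$

If $t>n$, at least two entries of the median equal $h(\theta)=x$, while $F_2,F_3\le\alpha x$. ∎

**Lemma 4 (Arbitrary histories).** *Under Condition B, for every finite action sequence $u$, the function $a\mapsto F(u,a,\theta^\infty)$ is minimized at $\Phi(\theta)$.*

*Proof.* Let $t$ be the length of $u$. The case $t=0$ follows from Lemmas 2 and 3. For $t\le n+3$, we have $F_3=\alpha x$ whatever $a$ is.

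Suppose $1\le t\le n$. Then $F_1=h(\theta)$ is a nondecreasing function of $w(a,\theta)$, so it is minimized at $\Phi(\theta)$. Only one term of $F_2$ depends on $a$. At $a=\Phi(\theta)$, that term is at most $\alpha f(\Phi(\theta))\le F_3$, so it does not contribute to the maximum.

Suppose $n+1\le t\le n+3$. Neither $F_2$ nor the function $h$ depends on $a$, and
$$\max\{F_1,F_3\}=\operatorname*{median}_{i=1,2,3}\ \max\{h(a_{n+i}),\alpha x\}.$$
Since $h(\Phi(\theta))\le\beta\lambda x=\alpha x$, the entry that depends on $a$ is least at $\Phi(\theta)$.

Finally, suppose $t=n+4+i$ with $i\geq0$. Only $F_3$ depends on $a$, and it is nondecreasing in $y_i=f(a)$. When $y_i\le\gamma x$, the term indexed by $(j,i)$ is at most the term indexed by $(j,i+1)$. The term indexed by $(i,k)$ is at most $\gamma^{i+1}x$, which is the term indexed by $(i+1,i+2)$. So $F_3$ is constant for $y_i\in[0,\gamma x]$, and this interval contains $f(\Phi(\theta))$. ∎

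*The MDP.* Fix a zero $\theta^*$ of $f$. For a finite history $u$, let $G(u)=F(u,(\theta^*)^\infty)$. Then $G(\emptyset)=0$.

We claim that $G(u,a)\ge G(u)$, with equality when $f(a)=0$. Each $a_t$ with $t\ge1$ enters $F$ through a term of $F_2$, an entry of the median, or some $y_j$. That quantity is nonnegative and vanishes when $f(a_t)=0$, and $F$ is nondecreasing in it. Every other appearance of an action is inside the quantity belonging to a later action, and that quantity vanishes when the later action is $\theta^*$. This proves the claim. It also shows that $G(u)$ is determined by the values of $f$ and $M$ at the actions in $u$.

The state after a history of length $t$ records $t$, the first $\min\{t,n+4\}$ actions, and the two numbers
$$Y=\max_j\gamma^jy_j,\qquad Z=\max_{j<k}\min\{\gamma^jy_j,\gamma^{k-1}y_k\}.$$
These maxima run over the indices seen so far. Unused coordinates and empty maxima are zero. When $y_k$ arrives, the updates are
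$$Z'=\max\{Z,\min\{Y,\gamma^{k-1}y_k\}\},\qquad Y'=\max\{Y,\gamma^ky_k\}.$$
The state space is the set of reachable states, and $\rho$ is the point mass at the state $s_0$ of the empty history. Transitions are continuous, and $G$ is a continuous function of the state.

At a state $s$ reached by a history $u$ of length $t$, define the cost
$$g(s,a)=\frac{G(u,a)-G(u)}{(1-\gamma)\gamma^t}.$$
The numerator is at most $\beta\max f$, and is at most $\gamma^{t-n-5}\max f$ when $t\ge n+4$. So $g$ is bounded. It is also nonnegative, and zeros of $f$ cost nothing, so $J^*=0$. Along any action sequence, $G$ increases to $F$. Telescoping gives
$$(1-\gamma)\gamma^tQ_\theta(s,a)=F(u,a,\theta^\infty)-G(u).\tag{5}$$

*Profile.* By (5) and Lemma 3, $\ell(\theta)=F(\theta^\infty)=x$ and
$$\mathcal B(a\mid\theta)-\mathcal B(\theta\mid\theta)=\sum_{t\ge0}\big[F(\theta^t,a,\theta^\infty)-x\big]=q(a,\theta)-x+nw(a,\theta)=M(a,\theta)-x.$$

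*Closure and concentrability.* By Lemmas 2 and 3, $\Phi(\theta)$ is greedy at each state visited by $\pi_\theta$. Under Condition B, Lemma 4 makes it greedy at all states. At $s_0$ we have $J_\theta=x/(1-\gamma)$ and $TJ_\theta=\gamma x/(1-\gamma)$. Thus $\kappa_\rho=1$.

*Differentiability.* The gradient formula and the smoothness of $\mathcal B(\cdot\mid\theta)$ follow from Condition R. It remains to examine
$$\int J_\theta\,d\eta_b=\sum_{t\geq0}\big[F(b^t,\theta^\infty)-G(b^t)\big].$$
If $x=0$, then $J_\theta=0$. Otherwise take $b$ near $\theta$, so that $f(b)$ and $M(b,\theta)$ are near $x$. Then $q(b,\theta)=M(b,\theta)$ and $w(b,\theta)=0$. On the sequences $(b^t,\theta^\infty)$, we have $F_2,F_3\le\alpha\max\{x,f(b)\}<F_1$.

Hence $F(b^t,\theta^\infty)$ equals $M(b,\theta)$ for $1\le t\le n+2$, and equals $f(b)$ afterwards. Likewise, $G(b^t)$ equals $0$ for $t\le1$, equals $\alpha f(b)$ for $2\le t\le n+2$, and equals $f(b)$ afterwards. The sum is therefore
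$$x+(n+2)M(b,\theta)-(n+1)\alpha f(b),$$
which is $C^1$ in $b$. ∎

**Remark 1 (Exploration).** Bhandari and Russo also assume that the occupancy measure of an optimal policy is absolutely continuous with respect to $\rho$. We can make the two measures equal.

Redirect the transitions $(s_0,a)$ with $f(a)=0$ back to $s_0$. Suboptimal constant policies never use these transitions, so no $J_\theta$ changes. No $Q_\theta$ changes either, because $q(a,\theta)=\gamma f(\theta)$ for such $a$. Now $\eta_{\theta^*}=\rho$.

The conclusions of Theorem 1 persist with two exceptions. The transition is discontinuous at the redirected pairs, and the single period objective of an optimal $\theta$ becomes constant.

## 5 Examples

### Gradient descent as policy iteration

**Corollary 1.** *Let $f$ have an $L$-Lipschitz gradient on $\Theta$ and a unique minimizer, with value zero. Suppose $f$ is $(K,KL)$-gradient dominated. For every $\gamma\in(0,1)$ with $1/(1-\gamma)>K$, there is a differentiable instance, closed at every state, with $\kappa_\rho=1$, $\ell=f$ and*
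$$\mathcal B(a\mid\theta)=\frac L2\Big\|a-\theta+\frac1L\nabla f(\theta)\Big\|^2+\text{a function of }\theta.$$
*Its policy iteration update is the projected gradient step of size $1/L$.*

*Proof.* Let $M(a,\theta)=f(\theta)+\langle\nabla f(\theta),a-\theta\rangle+\frac L2\|a-\theta\|^2$, and let $\Phi(\theta)$ be its minimizer. Smoothness gives
$$f(a)\le M(a,\theta)\le f(a)+L\|a-\theta\|^2.\tag{6}$$
Gradient dominance gives Condition A for any positive $\lambda\in[1-1/K,\gamma)$. Condition B then follows from (6).

Strong convexity and $M\ge0$ give $\frac L2\|\Phi(\theta)-\theta\|^2\le f(\theta)$. The iterates of $\Phi$ converge to the minimizer $\theta^*$. Summing their steps yields
$$\|\theta-\theta^*\|\le\frac{\sqrt{2f(\theta)/L}}{1-\sqrt\lambda}.$$
Together with (6), this proves (3). Apply Theorem 1. ∎

On this instance, Theorem 2 of [2] returns $(K',K'L)$-gradient dominance with $K'=1/(1-\gamma)$, which can be arbitrarily close to $K$.

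Every $(c,\mu)$-gradient dominated function with $\mu>0$ is $(K,KL)$-gradient dominated for $K=\max\{c,c^2L/\mu\}$. To see this, shrink $a-\theta$ by the factor $\min\{1,\mu/(cL)\}$ in the definition. Thus a smooth function with a unique minimizer satisfies a PL inequality **if and only if** it is the objective of a closed differentiable instance with finite $\kappa_\rho$ and uniformly strongly convex single period objectives.

The function in Example 1 qualifies. Its Hessian is bounded away from the origin and its gradient tends to zero there, so the gradient is Lipschitz. Let $v=\theta+\omega\theta^\perp$, where $\theta^\perp$ is the counterclockwise quarter turn of $\theta$. Then
$$\langle\nabla f,v\rangle=2f,\qquad\|v\|^2\le8(1+\omega^2)f.$$
For a small fixed $\tau>0$, the point $\theta-\tau v$ lies in the disc and $M(\theta-\tau v,\theta)\le(1-\tau)f(\theta)$. This is gradient dominance with $K=1/\tau$. See [11] for a related example of the geometry that PL functions allow.

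### Local minima

Many landscape results for single period losses exclude suboptimal local minima while allowing strict saddles. Theorem 1 of [2] assumes that there are no suboptimal stationary points at all. The weaker property is not inherited.

**Corollary 2.** *For every $\gamma\in(0,1)$, there is a differentiable instance, closed at every state and with $\kappa_\rho=1$, in which $\ell$ has a strict suboptimal local minimum. Yet every suboptimal stationary point of every single period objective has negative second derivative.*

*Proof.* On $\Theta=[-1,1]$, take
$$f(\theta)=(1-\theta^2)^2e^{3\theta^2},\qquad M(a,\theta)=(1-a^2)^2e^{6a\theta-3\theta^2},\qquad\Phi\equiv1.$$
Conditions R, A and B hold for every $\lambda\in(0,1)$. The endpoints minimize $M(\cdot,\theta)$. In between, $\log M(\cdot,\theta)$ has negative second derivative, so $M(\cdot,\theta)$ does too at any interior stationary point. On the other hand, $f(\theta)=1+\theta^2+O(\theta^4)$ near zero. ∎

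## 6 Optimality of policy iteration

A *query* at $\theta$ returns $f(\theta)$ and the entire function $M(\cdot,\theta)$. It therefore reveals the value, the policy gradient and the weighted policy iteration update. Suppose an instance is closed at every state, has $\kappa_\rho=1$, and has strongly convex single period objectives. By Lemma 1, policy iteration reaches $f\le\gamma^N\max f$ after $N$ queries.

**Theorem 2.** *There are absolute constants $C$ and $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1)$ and $N\ge1$, there are a set $\Theta\subset\mathbb R^4$ and a distribution over differentiable instances on it. Each instance is closed at every state, has $\kappa_\rho=1$, and has strongly convex quadratic single period objectives. The output $\hat\theta$ of any randomized algorithm making $N$ queries satisfies*
$$\mathbb P\Big(f(\hat\theta)\ge C^{-1}\gamma^{CN}\max f\Big)\ge\tfrac12.$$
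*This remains true if the algorithm may simulate arbitrary trajectories from $s_0$, paying one query for each distinct action it plays.*

So relative accuracy $\epsilon<C^{-2}$ requires $\Omega(\log(1/\epsilon)/(1-\gamma))$ queries. If a known smooth change of variables made these problems convex, the center of gravity method would need only $O(\log(1/\epsilon))$ queries [4, Section 2.1]. The word "known" matters, since smooth PL functions can often be made convex by a change of variables that depends on the function [3].

**Proof of Theorem 2.** We hide a valley along a random walk. The next two lemmas are proved in Appendix A.

**Lemma 5.** *Let $R\ge2$ be an integer, and let $W_0=0,W_1,\dots,W_R$ have increments in $\{\pm\frac13\}^3$. On $\Theta=[0,7R]\times\{z\in\mathbb R^3:\|z\|\le R\}$, there are a $C^1$ function $V$ and a continuous map $\Phi:\Theta\to\Theta$ with the following properties. Write $r=\theta-\Phi(\theta)$.*

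1. *Both $V(\theta)-V(\Phi(\theta))$ and $\langle\nabla V(\theta),r\rangle$ are at least $c_0\min\{1,V(\theta)\}$, for an absolute constant $c_0\in(0,1]$.*
2. *We have $0\le V\le20R$, and $V$ has one zero $\theta^*$. Near it, $V=\frac12\|\theta-\theta^*\|^2$ and $\nabla V=B_0r$, where $B_0=\operatorname{diag}(100,2,2,2)$.*
3. *For $\theta=(t,z)$, let $k$ be $\lceil t\rceil-5R$ truncated to $[0,R]$. The values of $V,\nabla V,\Phi$ at $\theta$ are determined by $\theta$ and $W_0,\dots,W_k$. If $\|z-W_k\|>5$, they are given by a formula in $\theta$ alone.*
4. *$V(\theta)\ge R/2$ unless $k=R$ and $\|z-W_R\|\le5$.*

**Lemma 6.** *Let $W$ be a random walk from $0$ with independent uniform increments in $\{\pm\frac13\}^3$. A player makes $N$ adaptive guesses $(k,z)$. A guess is a hit if $\|z-W_k\|\le5$. The player learns whether each guess is a hit, and after a hit also learns $W_0,\dots,W_k$. Then the largest index $k$ of a hit, taken as zero if there is none, has expectation at most $C_1N$ for an absolute constant $C_1\ge1$.*

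Let $R=\lceil2C_1(N+1)\rceil$, draw $W$ as in Lemma 6, and take $V,\Phi$ from Lemma 5. For $\theta\ne\theta^*$, use the BFGS formula to define
$$B(\theta)=B_0-\frac{B_0rr^\top B_0}{r^\top B_0r}+\frac{\nabla V\,\nabla V^\top}{\langle\nabla V,r\rangle}.$$
The first two terms form a positive semidefinite matrix whose kernel is spanned by $r$. Since $\langle\nabla V,r\rangle>0$, the matrix $B$ is positive definite, and $Br=\nabla V$. Near $\theta^*$ it equals $B_0$, so it extends continuously to $\Theta$.

Put $\gamma_0=1-c_0/4$ and $\nu=4(1-\gamma)/c_0\le1$. Define $f=e^{\nu V}-1$ and
$$M(a,\theta)=f(\theta)+\nu e^{\nu V(\theta)}\Big[\langle\nabla V(\theta),a-\theta\rangle+\tfrac12(a-\theta)^\top B(\theta)(a-\theta)\Big].$$
This quadratic is minimized at $\Phi(\theta)$. With $m=\min\{1,V\}$, we have $f\le me^{\nu V}$. Therefore
$$f(\theta)-M(\Phi(\theta),\theta)=\tfrac\nu2e^{\nu V}\langle\nabla V,r\rangle\ge\tfrac{c_0\nu}2f(\theta),$$
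$$f(\theta)-f(\Phi(\theta))\ge e^{\nu V}(1-e^{-c_0\nu m})\ge\tfrac{c_0\nu}2f(\theta).$$
So Conditions A and B hold with $\lambda=2\gamma-1<\gamma$.

By part 2 of Lemma 5 and compactness, $\|\theta-\theta^*\|^2$, $\|\nabla V\|^2$ and $\|r\|^2$ are all $O(f(\theta))$. This gives (3). There are finitely many walks, so one $C_0$ serves for all of them. Apply Theorem 1 with the same $n$ for every walk.

By part 3 of Lemma 5, each query can be answered using one guess in the game of Lemma 6. Trajectories can be simulated from these answers, because states and costs depend only on $f$ and $M$ at the actions played. Count the output as one more guess. By Markov's inequality, with probability at least $1/2$ there is no hit of index $R$. In that event $V(\hat\theta)\ge R/2$, and
$$\frac{f(\hat\theta)}{\max f}\ge\frac{e^{\nu R/2}-1}{e^{20\nu R}-1}\ge\frac{e^{-20\nu R}}{40}.$$
Since $\nu R=O((1-\gamma)N)$ and $\gamma\le e^{-(1-\gamma)}$, the theorem follows. ∎

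## 7 Convexity at every state

The hypotheses of [2] concern the average $\mathcal B$. In tabular and linear quadratic problems, the integrand is itself convex at each state. That stronger property does constrain the objective further.

**Proposition 1.** *Suppose an instance is closed at every state, $0<\kappa_\rho<\infty$, and $a\mapsto Q_\theta(s,\pi_a(s))$ is convex for all $s,\theta$. If $u\ge0$ and $\theta_u=\theta+u(\theta-\Phi(\theta))$ lies in $\Theta$, then*
$$f(\theta_u)\ge\Big(1+u\,\frac{1-\gamma}{\kappa_\rho}\Big)f(\theta).$$

*Proof.* Convexity along the line through $\Phi(\theta)$ and $\theta$ gives
$$Q_\theta(s,\pi_{\theta_u}(s))-J_\theta(s)\ge u\,(J_\theta-TJ_\theta)(s).$$
Integrate against $\eta_{\theta_u}$, and use (1) and (2). ∎

Thus every suboptimal point starts a ray along which the objective never falls below its initial value.

Example 1 has no such ray at $(r,\varphi)=(1,\pi/2)$, where $f=9/8$. A ray through the origin meets $f=0$. Follow any other ray until it reaches the boundary. The angle $\varphi$ changes by less than $\pi$, while $\omega\log r$ changes by $2\pi$. So the sine vanishes somewhere on the way, and there $f\le1/2$. Example 1 is therefore possible under convexity on average and impossible under convexity at every state.

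## 8 Conclusion

For regular profiles, closure at every state amounts to two progress inequalities, and $\kappa_\rho/(1-\gamma)$ is exactly the right constant in them. Stronger guarantees must use more about the MDP than closure, concentrability and the single period objectives. Proposition 1 shows that convexity at every state is one source of such information. We leave open the characterization of profiles under that hypothesis, and for finite action sets.

## Appendix A Omitted proofs

### A.1 Proof of Lemma 5

**Construction.** Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Define the path
$$\zeta(t)=\sum_{k=1}^R\psi(t-5R-k+1)\,(W_k-W_{k-1}).$$
It is $C^1$, vanishes for $t\le5R$, and equals $W_R$ for $t\ge6R$. Also $\|\zeta\|\le R$ and $\|\zeta'\|\le1$.

We use five auxiliary functions.

- $H(u)=u^2/2$ for $|u|\le1$, and $H(u)=|u|-1/2$ otherwise.
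- $\chi(\sigma)=\psi(\sigma-1)$.
- $v(\sigma)$ equals $\sigma^2/2$ on $[0,2]$, equals $3-(3-\sigma)^2$ on $[2,3]$, and equals $3$ afterwards.
- $\tau(t)=1-\psi((t-1)/(4R-1))$. Then $-1/(2R)\le\tau'\le0$, and $\tau'$ is $1/R$-Lipschitz.
- $\xi(t,\sigma)\in[0,1]$ is continuous. It equals $1$ if $\sigma\le3$ or $t\le4R+1$. It equals $0$ if $\sigma\ge4$ and $t\ge5R$.

With $D=7R$, set
$$U(t,\sigma)=(1-\chi(\sigma))H(D-t)+\chi(\sigma)\big(D+H(t)\big)+v(\sigma)+\tau(t)H(\sigma).$$
The sum of the first two terms is nondecreasing in $\sigma$, as is each of the other two. For $\theta=(t,z)$, let $\sigma=\|z-\zeta(t)\|$, $p=\partial_tU(t,\sigma)$ and $\delta=1/100$. Define
$$V(\theta)=U(t,\sigma),\qquad\Phi(\theta)=(t',z')=\Big(t-\delta p,\ z-\tfrac\xi2\big(z-\zeta(t)\big)\Big).$$
For $\sigma\le1$, we have $U=H(D-t)+(1+\tau(t))\sigma^2/2$, so $V$ is $C^1$ across the path.

When $t\le5R$, we have $\sigma\le R$. Since $\tau$ vanishes beyond $4R$, it follows that $|p|\le2$ and that $\partial_tU(\cdot,\sigma)$ is 2-Lipschitz between $t$ and $t'$. Also $p\le t$ always, and $p\ge t-D$ when $t\ge4R$. Hence $t'\in[0,D]$. The point $z'$ is a convex combination of $z$ and $\zeta(t)$, so $\Phi$ maps $\Theta$ into itself.

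**Parts 2 to 4.** We have $0\le V\le2D+3+R\le20R$. The only zero is $\theta^*=(D,W_R)$. Near it, $V=\frac12\|\theta-\theta^*\|^2$ and $r=(\delta(t-D),(z-W_R)/2)$. This proves part 2.

The values in part 3 depend on the walk only through $\zeta(t)$ and $\zeta'(t)$, which are determined by $W_0,\dots,W_k$. If $k=0$, they do not depend on the walk at all. If $k\ge1$ and $\|z-W_k\|>5$, then $\sigma>4$, and
$$V=D+H(t)+3,\qquad\nabla V=(1,0),\qquad r=(\delta,0).$$
This proves part 3. Part 4 follows from this formula and the bound $V\ge H(D-t)$.

**Part 1.** Write $I=\langle\nabla V,r\rangle$, $\Delta=V(\theta)-V(\Phi(\theta))$ and $\sigma'=\|z'-\zeta(t')\|$. The chain rule, the triangle inequality and the Lipschitz bound give, respectively,
$$I\ge\delta p^2+\partial_\sigma U(t,\sigma)\,\big(\xi\sigma/2-\delta|p|\big),$$
$$\sigma'\le(1-\xi/2)\sigma+\delta|p|,$$
$$\Delta\ge\delta p^2/2+U(t',\sigma)-U(t',\sigma').$$

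*Case 1: $\sigma\ge3$ and $t\ge4R+1$.* Here $p=1$ and $\partial_\sigma U=0$, and $U(t',\cdot)$ is maximal at $\sigma$. So $I,\Delta\ge\delta/2$.

Outside Case 1, we have $\xi=1$. Two cases remain.

*Case 2: $\sigma\le4\delta|p|$.* Then $\sigma,\sigma'\le4\delta|p|<1$. Hence $\partial_\sigma U\le2\sigma$ and $U(t',\sigma')-U(t',\sigma)\le\sigma'^2$. It follows that
$$I,\Delta\ge(\delta/2-16\delta^2)p^2\ge\tfrac\delta8(p^2+\sigma^2).$$

*Case 3: $\sigma>4\delta|p|$.* Then $\sigma'\le3\sigma/4$, so
$$I\ge\delta p^2+\tfrac\sigma4\,\partial_\sigma U(t,\sigma),\qquad\Delta\ge\tfrac\delta2p^2+U(t',\sigma)-U(t',3\sigma/4).$$

- If $\sigma\le2$, the term $v$ contributes at least $7\sigma^2/32$ to each bound.
- If $\sigma>2$ and $t\le1/2$, then $\tau(t)=\tau(t')=1$, and the term $\tau H$ contributes at least $1/2$ to each.
- If $\sigma>2$ and $t>1/2$, then $p=H'(t)+\tau'(t)H(\sigma)\ge1/2$.

In all cases, $I,\Delta\ge\frac\delta8\min\{1,p^2+\sigma^2\}$.

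It remains to compare $p^2+\sigma^2$ with $V$. If $\sigma\le1$, then $|p|\ge\min\{1,D-t\}$. If also $D-t\le1$, then $V=(p^2+\sigma^2)/2$. Thus $p^2+\sigma^2\ge\min\{1,V\}$ everywhere, and part 1 holds with $c_0=\delta/8$. ∎

### A.2 Proof of Lemma 6

By conditioning on the player's randomness, assume the player is deterministic. The three coordinates of $W$ are independent scaled simple random walks. So, for an absolute constant $C_2$ and all $j\ge1$,
$$\sup_z\mathbb P(\|W_j-z\|\le5)\le C_2\,j^{-3/2}.$$
Choose $\Lambda$ such that $\sum_{i\ge1}C_2(\Lambda i)^{-3/2}\le1/2$.

Call an integer $m\ge0$ *sparse* for a list of guesses if, for every $j\ge1$, at most $j/\Lambda$ guesses have index in $(m,m+j]$. In that case, the $i$-th smallest index above $m$, counted with multiplicity, is at least $m+\Lambda i$.

For the analysis, maintain a frontier $m$, initially zero. Process each new guess $(k,z)$ in two steps.

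1. Advance $m$ to the first position, at or after its current one, that is sparse for all guesses so far.
2. If $k>m$ and the guess is a hit, move $m$ to $k$.

Every hit has index at most the final frontier, so it suffices to bound the total movement.

**Movement in step 2.** After step 1, condition on the earlier guesses and answers and on $W_0,\dots,W_m$. The remaining increments then have their original law, conditioned on missing all earlier guesses with index above $m$. By sparsity and a union bound, that event has probability at least $1/2$. A new guess of index $m+j$ therefore hits with conditional probability at most $2C_2j^{-3/2}$. Its expected contribution to the movement is at most $2C_2j^{-1/2}\le2C_2$.

**Movement in step 1.** This step passes over each position at most once, and only over positions that are not sparse for the final list. There are at most $\Lambda N$ such positions. To see this, take the smallest one, $m$, and choose $j$ such that $(m,m+j]$ contains more than $j/\Lambda$ guesses. Discard the positions $m,\dots,m+j-1$ and repeat. The resulting intervals $(m,m+j]$ are disjoint, so their total length is at most $\Lambda N$.

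The expected final frontier is therefore at most $(\Lambda+2C_2)N$. ∎
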